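\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}

\def\V{\mathcal V}
\def\W{\mathcal W}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\x{\mathbf x}
\def\z{\mathbf z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{The exact price of stopping the recursive Neyman allocation early}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much variance is added when the recursive Neyman algorithm, {\em rNa}, is stopped after $r$ iterations. The worst case over all populations, with any number of strata, is exactly $\frac14\left(2\cos\frac{\pi}{r+2}\right)^{-(r+2)}$ times the Neyman variance without finite population correction. For four iterations this factor is $1/108$. We also characterize the worst-case approximation ratio of the stopped algorithm for the uncorrected variance. It is $9/8$ after one iteration and $25/24$ after two. Finally, we find the exact worst cases for the versions of {\em rNa} designed for lower bounds and for two-sided bounds. The geometric decay persists under lower bounds. Under two-sided bounds it is replaced by the rates $1/r$ and $1/(2r^2)$.
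\end{abstract}

\section{Introduction}
The allocation of Tchuprov (1923) and Neyman (1934) may assign to a stratum more units than it contains. The usual remedy is to take such strata completely, allocate the rest of the sample anew, and repeat. This is the recursive Neyman algorithm ({\em rNa} in the sequel), see Remark 12.7.1 in S\"arndal, Swensson and Wretman (1992). Weso\l owski, Wieczorkowski and W\'ojciak (2022) proved that its final output is optimal. Reaching that output may take as many iterations as there are strata. In this paper we ask how much the later iterations can be worth.

Consider a population of size $N$ divided into strata with sizes $N_w$ and standard deviations $S_w>0$, $w\in\W$. Suppose that $x_w$ units are drawn from stratum $w$ by simple random sampling without replacement (SRSWOR). The $\pi$-estimator of the total then has variance
\begin{equation}\label{var}
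D^2(\x)=\sum_{w\in\W}\tfrac{N_w^2S_w^2}{x_w}-\sum_{w\in\W}N_wS_w^2 .
\end{equation}
The second sum, the finite population correction, does not depend on $\x$. As in Weso\l owski et al. (2022), we allow non-integer allocations and work in the following scheme.

\begin{problem}\label{prob}
{\em For positive $a_w,b_w$, $w\in\W$, and $0<n<\sum_w b_w$, find the minimizer $\x^*$ of
$$f(\x)=\sum_{w\in\W}\tfrac{a_w^2}{x_w}$$
among vectors with $\sum_w x_w=n$ and $0<x_w\le b_w$, $w\in\W$.}
\end{problem}

Stratified SRSWOR corresponds to $a_w=N_wS_w$ and $b_w=N_w$, and then differences of values of $f$ are differences of the variances \eqref{var}. We write $a(\A)=\sum_{w\in\A}a_w$, and similarly for other vectors. We also put $c_w=a_w/b_w$ and $d=a(\W)$. Without the upper bounds the minimum of $f$ is the Neyman value $d^2/n$, so $d^2/n\le f(\x^*)$.

For $\V\subsetneq\W$ the $\V$-allocation $\x^\V$ gives $b_w$ to $w\in\V$ and $a_ws(\V)$ to $w\notin\V$, where
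$$s(\V)=\tfrac{n-b(\V)}{a(\W\setminus\V)} .$$
The {\em rNa} starts from $\V_1=\emptyset$ and obtains $\V_{r+1}$ by adding to $\V_r$ all strata with $c_ws(\V_r)\ge1$. We use the following facts from Weso\l owski et al. (2022, Theorem 2.2 and its proof): the sets $\V_r$ are proper subsets of $\W$,
\begin{equation}\label{mono}
0<s(\V_1)\le s(\V_2)\le\ldots,
\end{equation}
and $\x^{\V_r}=\x^*$ as soon as $\V_{r+1}=\V_r$.

If the algorithm is stopped after $r$ iterations, the allocation at hand is $\z^r$ with entries
$$z^r_w=\min\{b_w,\,x^{\V_r}_w\},\qquad w\in\W .$$
It respects the upper bounds and uses at most $n$ units. Spending the unused units can only decrease $f$. In particular, $\z^1$ is the Tchuprov-Neyman allocation cut off at the upper bounds.

Earlier work on the speed of such procedures concerns mainly exact termination. In optimization they are known as variable fixing methods, see Bitran and Hax (1981) and Michelot (1986). Their quadratic worst-case running time is discussed in Condat (2016) and, for recent variants, in Liu, Xie and Yang (2026). They are closely related to Newton's method, see Cominetti, Mascarenhas and Silva (2014). The closest result to ours is an inequality of Radzik (1998) for Newton's method applied to a convex or concave function, see also Lemma 3.1 in Dadush, Koh, Natura and V\'egh (2020). It implies that every step divides the product of the residual and the slope by at least four. This inequality is our starting point. We are not aware of an earlier bound on the variance of $\z^r$.

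In this paper, (a) we find the exact worst-case excess variance of $\z^r$, (b) we characterize the worst-case ratio $f(\z^r)/f(\x^*)$, and (c) we find the exact worst cases for the algorithms of W\'ojciak (2023) and of Weso\l owski, Wieczorkowski and W\'ojciak (2024), which handle lower and two-sided bounds. The answer to (a) is expressed through the numbers
$$\kappa_r=\left(2\cos\tfrac{\pi}{r+2}\right)^{-(r+2)},\qquad r\ge1 .$$
Thus $\kappa_1=1$, $\kappa_2=1/4$, $\kappa_4=1/27$, and $\kappa_r\sim2^{-r-2}$ as $r\to\infty$.

\begin{theorem}\label{main}
For every instance of Problem \ref{prob} and every $r\ge1$,
\begin{equation}\label{bound}
0\le f(\z^r)-f(\x^*)\le\frac{\kappa_r}{4}\,\frac{d^2}{n}.
\end{equation}
For each $r$ the constant $\kappa_r/4$ is best possible. This remains true for stratified SRSWOR with $r+1$ strata and any prescribed rational sampling fraction $n/N\in(0,1)$.
\end{theorem}

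The constant depends neither on the number of strata nor on their sizes or standard deviations. Theorem \ref{main} is proved in Section 2, where we also treat (b). Section 3 is devoted to (c), and Section 4 compares the constants numerically. The trigonometric inequality behind $\kappa_r$ is proved in the Appendix.

\section{The recursive Neyman algorithm stopped early}
With a limit of $r$ iterations, the {\em rNa} reads:
\begin{enumerate}
\item[\footnotesize Step 1:] Start with $j=1$ and $\V_1=\emptyset$.
\item[\footnotesize Step 2:] Find $R_j=\{w\notin\V_j:\,c_ws(\V_j)\ge1\}$ and put $\V_{j+1}=\V_j\cup R_j$.
\item[\footnotesize Step 3:] If $j<r$, increase $j$ by one and go back to Step 2.
\item[\footnotesize Step 4:] Return $z^r_w=b_w$ for $w\in\V_{r+1}$ and $z^r_w=a_ws(\V_r)$ for $w\notin\V_{r+1}$.
\end{enumerate}
Once $R_j=\emptyset$, further iterations change nothing. Table \ref{tab1} shows a population that is close to the worst case for $r=2$.

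\begin{table}[ht]\footnotesize\centering
\begin{tabular}{|r|r|r|r|r|r|r|r|}
\hline
$r$ & $1/s(\V_r)$ & $z^r_1$ & $z^r_2$ & $z^r_3$ & $D^2(\z^r)/10^6$ & excess & $\kappa_r/4$\\
\hline
1 & 400 & 10 & 497.5 & 245.0 & 38.618 & 0.12499 & 0.25000\\
2 & 300 & 10 & 500.0 & 326.7 & 28.420 & {\bf 0.06125} & {\bf 0.06250}\\
3 & 200 & 10 & 500.0 & 490.0 & 18.620 & 0 & 0.02254\\
\hline
\end{tabular}
\caption{\label{tab1}\footnotesize The {\em rNa} for $(N_w)=(10,500,9800)$, $(S_w)=(10300,398,10)$ and $n=1000$. The excess is $D^2(\z^r)-D^2(\x^*)$ divided by $d^2/n=1.6\cdot10^8$.}
\end{table}

We precede the proof of Theorem \ref{main} by three lemmas. The first is proved in the Appendix.

\begin{lemma}\label{trig}
For all $t_1,\ldots,t_r>0$,
\begin{equation}\label{poly}
\frac{t_1t_2\cdots t_r}{(t_1+t_2)(t_2+t_3)\cdots(t_{r-1}+t_r)}\le\kappa_r\,(t_1+\ldots+t_r).
\end{equation}
Equality holds when $(t_j)$ is proportional to $(e_j)$, where $e_j=1/\left(\sin\frac{j\pi}{r+2}\sin\frac{(j+1)\pi}{r+2}\right)$.
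\end{lemma}

\begin{lemma}\label{chain}
Let $u_1>\ldots>u_{r+1}$ and $p_2,\ldots,p_{r+1}>0$ satisfy
\begin{equation}\label{step}
p_ju_j-p_{j+1}u_{j+1}\le u_{j-1}(p_j-p_{j+1}),\qquad j=2,\ldots,r.
\end{equation}
Then $p_{r+1}(u_r-u_{r+1})\le\kappa_r\,p_2\,(u_1-u_{r+1})$.
\end{lemma}
\begin{proof}
With $\delta_j=u_j-u_{j+1}$, condition \eqref{step} reads $p_{j+1}\le p_j\,\delta_{j-1}/(\delta_{j-1}+\delta_j)$. Multiply these inequalities, multiply the result by $\delta_r$, and apply \eqref{poly} to $\delta_1,\ldots,\delta_r$.
\end{proof}

Condition \eqref{step} is a form of Radzik's inequality. Its usual treatment, one step at a time, amounts to using $\delta_{j-1}+\delta_j\ge2\sqrt{\delta_{j-1}\delta_j}$. For $r\ge2$ this gives $2^{-r}$ in place of $\kappa_r$. Lemma \ref{trig} optimizes over all steps jointly.

For a run of the {\em rNa} we denote
\begin{equation}\label{pu}
p_j=n-b(\V_j),\qquad u_j=1/s(\V_j),\qquad\delta_j=u_j-u_{j+1}.
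\end{equation}
Then $p_1=n$, $u_1=d/n$ and $a(\W\setminus\V_j)=p_ju_j$. Hence
\begin{equation}\label{Rj}
b(R_j)=p_j-p_{j+1},\qquad a(R_j)=p_ju_j-p_{j+1}u_{j+1}.
\end{equation}
The next lemma shows that the numbers $u_j$ can be prescribed.

\begin{lemma}\label{family}
Let $c_1>u_1>c_2>u_2>\ldots>c_r>u_r>u_{r+1}>0$. Put $p_1=1$ and
$$p_{j+1}=p_j\,\tfrac{c_j-u_j}{c_j-u_{j+1}},\qquad b_j=p_j-p_{j+1},\qquad a_j=c_jb_j,\qquad j=1,\ldots,r.$$
Let $a_{r+1}=p_{r+1}u_{r+1}$, let $b_{r+1}>p_{r+1}$ be arbitrary, and let $n=1$. For this instance $R_j=\{j\}$ for $j\le r$ and $R_{r+1}=\emptyset$. Moreover, the numbers $p_j,u_j$ agree with \eqref{pu}.
\end{lemma}
\begin{proof}
We have $b_j>0$ and $b(\W)=1-p_{r+1}+b_{r+1}>n$. The recursion gives $a_j=p_ju_j-p_{j+1}u_{j+1}$ for $j\le r$. So for $\V=\{1,\ldots,j-1\}$, $j\le r+1$, we get $n-b(\V)=p_j$ and $s(\V)=1/u_j$. Note that $c_{r+1}<u_{r+1}$. Thus for $j\le r$ the only $w\ge j$ with $c_w\ge u_j$ is $w=j$, and for $j=r+1$ there is none.
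\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\em The inequalities:} By \eqref{mono}, $z^r_w=\min\{b_w,a_ws(\V_r)\}$ is non-decreasing in $r$, and it equals $x^*_w$ for large $r$. This gives the first inequality in \eqref{bound}.

By the Cauchy-Schwarz inequality, $\x^{\V_{r+1}}$ minimizes $f$ among positive vectors that have sum $n$ and equal $b_w$ on $\V_{r+1}$. The vector $\x^*$ is one of them, so $f(\x^{\V_{r+1}})\le f(\x^*)$. The vectors $\z^r$ and $\x^{\V_{r+1}}$ agree on $\V_{r+1}$. Elsewhere their entries are $a_w/u_r$ and $a_w/u_{r+1}$, respectively. Consequently,
\begin{equation}\label{gap}
f(\z^r)-f(\x^*)\le f(\z^r)-f(\x^{\V_{r+1}})=p_{r+1}u_{r+1}\delta_r .
\end{equation}

We may assume that $\delta_r>0$. Then $R_1,\ldots,R_r$ are non-empty. A stratum in $R_j$ was not selected in iteration $j-1$, so
\begin{equation}\label{window}
u_j\le c_w<u_{j-1},\qquad w\in R_j,\quad j=2,\ldots,r.
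\end{equation}
It follows that $u_1>\ldots>u_{r+1}$ and $a(R_j)\le u_{j-1}b(R_j)$. In view of \eqref{Rj}, the latter is \eqref{step}. Since $p_2\le n$, Lemma \ref{chain} yields
$$p_{r+1}u_{r+1}\delta_r\le\kappa_r\,n\,u_{r+1}(u_1-u_{r+1})\le\tfrac{\kappa_r}{4}\,nu_1^2=\tfrac{\kappa_r}{4}\,\tfrac{d^2}{n}.$$

{\em Sharpness:} In Lemma \ref{family} take $u_1=1$, $u_{r+1}=1/2$, and $(\delta_j)$ proportional to $(e_j)$. Then $d^2/n=1$, and \eqref{gap} is an equality because $R_{r+1}=\emptyset$. Let $c_1\to\infty$ and $c_j\uparrow u_{j-1}$ for $j=2,\ldots,r$. Then $p_2\to1$ and $p_{j+1}/p_j\to\delta_{j-1}/(\delta_{j-1}+\delta_j)$. By the equality case of Lemma \ref{trig},
\begin{equation}\label{limit}
p_{r+1}\delta_r\to\kappa_r(u_1-u_{r+1}).
\end{equation}
Hence $f(\z^r)-f(\x^*)\to\kappa_r/4$.

By continuity, the same limit is approached with rational $u_j$ and $c_j$. The free parameter $b_{r+1}$ makes $n/b(\W)$ equal to any given rational number in $(0,1)$. Multiplying $n$ and all $b_w$ by a common factor changes neither the sets $\V_j$ nor the ratio of $f(\z^r)-f(\x^*)$ to $d^2/n$. We may therefore make them integers greater than one, and put $N_w=b_w$ and $S_w=a_w/b_w$.
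\end{proof}

We turn to the approximation ratio $\rho_r=\sup f(\z^r)/f(\x^*)$, the supremum being taken over all instances of Problem \ref{prob}. For a positive vector $\mathbf t=(t_0,\ldots,t_{r+1})$ define
$$Q_0=(t_1+\ldots+t_{r+1})^2,\qquad Q_j=\left(1+\tfrac{t_j}{t_{j-1}}\right)(Q_{j-1}+t_{j-1}t_j),\quad j=1,\ldots,r.$$

\begin{theorem}\label{ratio}
For every $r\ge1$,
\begin{equation}\label{gp}
\rho_r=1+\sup_{\mathbf t}\frac{t_rt_{r+1}}{Q_r}.
\end{equation}
In particular, $\rho_1=9/8$ and $\rho_2=25/24$. For $r\ge2$ we have $\frac{2}{13}\kappa_r\le\rho_r-1\le\frac14\kappa_r$.
\end{theorem}
\begin{proof}
{\em The formula:} By \eqref{gap} we may again assume $\delta_r>0$, so that $\delta_1,\ldots,\delta_r>0$. Let
$$\phi_j=f(\x^{\V_j})=\sum_{w\in\V_j}\tfrac{a_w^2}{b_w}+p_ju_j^2 .$$
For $j\le r$ put $\bar c_j=a(R_j)/b(R_j)$ and $\eta_j=\bar c_j-u_j$. From \eqref{Rj} we get $p_j\eta_j=p_{j+1}(\eta_j+\delta_j)$, whence $\eta_j>0$. From \eqref{window} we get $\eta_j\le\delta_{j-1}$ for $j\ge2$. The Cauchy-Schwarz inequality gives $\sum_{w\in R_j}a_w^2/b_w\ge\bar c_j^{\,2}(p_j-p_{j+1})$. Therefore
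$$\phi_{j+1}-\phi_j\ge p_j(\bar c_j^{\,2}-u_j^2)-p_{j+1}(\bar c_j^{\,2}-u_{j+1}^2)=p_j\eta_j\delta_j,$$
that is,
$$\tfrac{\phi_{j+1}}{p_{j+1}}\ge\left(1+\tfrac{\delta_j}{\eta_j}\right)\left(\tfrac{\phi_j}{p_j}+\eta_j\delta_j\right).$$
Take $\mathbf t=(\eta_1,\ldots,\eta_r,\delta_r,u_{r+1})$. Then $\eta_j=t_{j-1}$ and $\delta_j\ge t_j$ for $j\le r$, and $\phi_1/p_1=u_1^2\ge Q_0$. By induction, $\phi_{r+1}\ge p_{r+1}Q_r$. Since $f(\x^*)\ge\phi_{r+1}$, \eqref{gap} gives $f(\z^r)/f(\x^*)\le1+t_rt_{r+1}/Q_r$.

Conversely, for a given $\mathbf t$ use Lemma \ref{family} with $u_j=t_j+\ldots+t_{r+1}$, $c_1=u_1+t_0$, and $c_j\uparrow u_{j-1}$ for $j\ge2$. The sets $R_j$ are singletons, $f(\x^*)=\phi_{r+1}$, $\delta_j=t_j$ and $\eta_j\to t_{j-1}$. So all the inequalities above become equalities in the limit, which proves \eqref{gp}.

{\em The first two values:} Put $U=t_1+\ldots+t_{r+1}$. The variable $t_0$ enters only through $Q_1$, and $Q_1\ge(U+t_1)^2$ with equality for $t_0=U$. For $r=1$ we have $(U+t_1)^2=(2t_1+t_2)^2\ge8t_1t_2$, with equality for $t_2=2t_1$. For $r=2$ we may assume, by homogeneity, that $t_2+t_3=1$. With $t_0=U$,
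$$Q_2=\left(1+\tfrac{t_2}{t_1}\right)\left((1+2t_1)^2+t_1t_2\right)=24\,t_2t_3+(5t_2-1-2t_1)^2+\tfrac{t_2}{t_1}(5t_1-1)^2 .$$
Both squares on the right vanish for $t_1=1/5$ and $t_2=7/25$.

{\em The estimates:} The upper one follows from \eqref{bound} and $d^2/n\le f(\x^*)$. For the lower one take $t_0=1$, $t_{r+1}=1/2$, and $(t_1,\ldots,t_r)$ proportional to $(e_j)$ with sum $1/2$. Then $t_1=t_r\le1/4$, so $Q_1=(1+t_1)^2\le25/16$. The sum $\sum_{j=2}^rt_{j-1}t_j$ is at most the product of the sums of $t_1,\ldots,t_r$ over odd and over even indices, hence at most $1/16$. Using the equality case of Lemma \ref{trig}, we obtain
$$Q_r\le\Big(Q_1+\sum_{j=2}^rt_{j-1}t_j\Big)\prod_{j=2}^r\left(1+\tfrac{t_j}{t_{j-1}}\right)\le\tfrac{13}{8}\cdot\tfrac{2t_r}{\kappa_r}.$$
Thus $t_rt_{r+1}/Q_r\ge2\kappa_r/13$.
\end{proof}

\section{Revisiting the algorithms for lower and two-sided bounds}
Suppose now that lower bounds $x_w\ge m_w>0$ are imposed, with $m(\W)<n$. If there are no upper bounds, $f$ is minimized by the algorithm {\em LRNA} of W\'ojciak (2023). For two-sided bounds, with $m_w<b_w$ and $m(\W)<n<b(\W)$, Weso\l owski et al. (2024, Sections 4.1 and 4.3.2) proposed {\em RNABOX} and its twin version. The three algorithms differ in a rule $g_w$ and in the bound at which they fix strata:
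\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
& $g_w(s)$ & test & fixed value\\
\hline
{\em LRNA} & $a_ws$ & $x_w\le m_w$ & $m_w$\\
{\em RNABOX} & $\min\{b_w,a_ws\}$ & $x_w\le m_w$ & $m_w$\\
twin {\em RNABOX} & $\max\{m_w,a_ws\}$ & $x_w\ge b_w$ & $b_w$\\
\hline
\end{tabular}
\end{center}
With a limit of $r$ iterations, they read:
\begin{enumerate}
\item[\footnotesize Step 1:] Start with $j=1$ and $\F_1=\emptyset$.
\item[\footnotesize Step 2:] Let $x^j_w$ be the fixed value for $w\in\F_j$ and $g_w(s_j)$ for $w\notin\F_j$, where $s_j>0$ is such that $\sum_wx^j_w=n$.
\item[\footnotesize Step 3:] Let $R_j$ consist of those $w\notin\F_j$ for which $x^j_w$ satisfies the test, and put $\F_{j+1}=\F_j\cup R_j$. If $j<r$, increase $j$ by one and go back to Step 2.
\item[\footnotesize Step 4:] Return $\z^r$, obtained from $\x^r$ by putting the fixed values on $R_r$.
\end{enumerate}
Step 2 can always be carried out, since by induction the set $\W\setminus\F_j$ is non-empty and the sample left for it lies between the sums of its lower and upper bounds. In {\em RNABOX} this step is a complete run of {\em rNa}, and in the twin version it is a complete run of {\em LRNA}.

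The vector $\z^r$ respects all the bounds on strata, but its sum differs from $n$ by
$$h_r=\sum_{w\in R_r}|z^r_w-x^r_w| .$$
For {\em LRNA} and {\em RNABOX} the sum is $n+h_r$, so the price of stopping is additional sample. For the twin version the sum is $n-h_r$, and the price is additional variance, as it is for {\em rNa}.

\begin{theorem}\label{lrna}
For LRNA and every $r\ge1$, the supremum of $h_r/n$ over all instances equals $\kappa_r$.
\end{theorem}
\begin{proof}
{\em The inequality:} This time put $p_j=a(\W\setminus\F_j)$ and $u_j=s_j$, so that $p_ju_j=n-m(\F_j)$. Then $a(R_j)=p_j-p_{j+1}$ and $m(R_j)=p_ju_j-p_{j+1}u_{j+1}$. Consequently,
$$h_r=m(R_r)-u_ra(R_r)=p_{r+1}(u_r-u_{r+1}).$$
Assume that $h_r>0$. Then $R_1,\ldots,R_r$ are non-empty, and $u_j\le m_w/a_w<u_{j-1}$ for $w\in R_j$, $j\ge2$. Hence $u_1>\ldots>u_{r+1}$ and \eqref{step} holds. Lemma \ref{chain} gives $h_r\le\kappa_rp_1u_1=\kappa_rn$.

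{\em Sharpness:} Let $c_j,u_j,p_j$ be as in Lemma \ref{family}. Put $a_j=p_j-p_{j+1}$ and $m_j=c_ja_j$ for $j\le r$. Put also $a_{r+1}=p_{r+1}$, $m_{r+1}=p_{r+1}u_{r+1}/2$ and $n=u_1$. For $\F=\{1,\ldots,j-1\}$ we have $a(\W\setminus\F)=p_j$ and $n-m(\F)=p_ju_j$. Hence $s_j=u_j$ and $R_j=\{j\}$ for $j\le r$, and $h_r=p_{r+1}(u_r-u_{r+1})$. Take the differences $u_j-u_{j+1}$ proportional to $e_j$ and pass to the limit as in \eqref{limit}. Then $h_r/n\to\kappa_r(1-u_{r+1}/u_1)$, and $u_{r+1}/u_1$ can be arbitrarily small.
\end{proof}

For two-sided bounds we use a weaker property in place of \eqref{step}.

\begin{lemma}\label{hmono}
For RNABOX and for its twin version, $h_1\ge h_2\ge\ldots$.
\end{lemma}
\begin{proof}
Consider {\em RNABOX}. For $w\notin\F_{j+1}$ we have $x^j_w-x^{j+1}_w=g_w(s_j)-g_w(s_{j+1})$. Each $g_w$ is non-decreasing, so no two of these differences have opposite signs. They add up to $h_j$, hence they are non-negative. Since $x^j_w>m_w$ for $w\notin\F_{j+1}$,
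$$h_{j+1}=\sum_{w\in R_{j+1}}(m_w-x^{j+1}_w)\le\sum_{w\notin\F_{j+1}}(x^j_w-x^{j+1}_w)=h_j .$$
For the twin version, reverse the signs of the differences and use $x^j_w<b_w$.
\end{proof}

\begin{proposition}\label{box}
For RNABOX and every $r\ge1$, the supremum of $h_r/n$ over all instances equals $1/r$.
\end{proposition}
\begin{proof}
{\em The inequality:} The sets $R_j$ are disjoint and $h_j\le m(R_j)$. By Lemma \ref{hmono}, $rh_r\le m(\W)<n$.

{\em Sharpness:} Let $0<\varepsilon<1/(r+1)$, and take $r+1$ strata with $a_j=\varepsilon^{-j}$. Put $(m_j,b_j)=(1,1+\varepsilon)$ for $j\le r$, $(m_{r+1},b_{r+1})=(\varepsilon,1)$, and $n=r+(r+1)\varepsilon$. Suppose that $\F_j=\{1,\ldots,j-1\}$ with $j\le r$. For $s_j=(j+1)\varepsilon^{j+1}$ all strata $i>j$ are at their upper bounds, stratum $j$ receives $(j+1)\varepsilon<1$, and the total is $n$. So $R_j=\{j\}$. By induction $h_r=1-(r+1)\varepsilon$, and $h_r/n\to1/r$ as $\varepsilon\to0$.
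\end{proof}

To treat the twin version, define non-negative numbers $\lambda_j$ by $\lambda_0=0$ and
\begin{equation}\label{lam}
\lambda_j^2=\min_{0<t<1}\left(\frac{\lambda_{j-1}^2}{t^2}+\frac1{t(1-t)}\right),\qquad j\ge1 .
\end{equation}
Let $\tilde\rho_r$ be the supremum of $f(\z^r)/f(\x^*)$ for this algorithm, where $\x^*$ now denotes the optimum under two-sided bounds.

\begin{theorem}\label{twin}
For every $r\ge1$,
$$\tilde\rho_r=1+\frac1{\lambda_r(\lambda_r+2)} .$$
Moreover, $\tilde\rho_r-1\sim1/(2r^2)$ as $r\to\infty$.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda_r$. The formula says that the supremum of $(f(\z^r)-f(\x^*))/f(\z^r)$ is $(1+\lambda)^{-2}$.

{\em The inequality:} The number $\xi_w(s)=\min\{b_w,\max\{m_w,a_ws\}\}$ minimizes $a_w^2/x+x/s^2$ over $[m_w,b_w]$. Hence $x^*_w=\xi_w(s^*)$ for any $s^*$ with $\sum_w\xi_w(s^*)=n$. Put $s_0=0$. For $w\in R_j$ the number $\tau_w=b_w/a_w$ lies in $(s_{j-1},s_j]$. So $s_j$ increases, and $z^j_w=\xi_w(s_j)$ for all $w$, as long as $h_j>0$. If $h_j=0$ for the first time, then $s_j>s_{j-1}$ by the proof of Lemma \ref{hmono}, so $\z^j=\x^*$, and later iterations do not change the allocation.

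We may thus assume $h=h_r>0$. Then the numbers $v_w=x^*_w-z^r_w$ are non-negative, vanish on $\F_{r+1}$, and add up to $h$. We claim that
\begin{equation}\label{fixed}
\sum_{w\in\F_{j+1}}\tfrac{a_w^2}{b_w}\ge\tfrac{h\lambda_j^2}{s_j^2},\qquad j=1,\ldots,r .
\end{equation}
Indeed, by Lemma \ref{hmono},
$$h\le h_j=\sum_{w\in R_j}(a_ws_j-b_w)=\sum_{w\in R_j}\tfrac{a_w^2}{b_w}\,\tau_w(s_j-\tau_w).$$
Let $\tau\in(s_{j-1},s_j)$ be the value of $\tau_w$, $w\in R_j$, for which $\tau_w(s_j-\tau_w)$ is largest. Then $R_j$ contributes at least $h/(\tau(s_j-\tau))$ to the sum in \eqref{fixed}. The set $\F_j$ contributes at least $h\lambda_{j-1}^2/\tau^2$, trivially for $j=1$ and by induction for $j>1$. Now \eqref{lam} with $t=\tau/s_j$ gives \eqref{fixed}.

For $w\notin\F_{r+1}$ write $z=z^r_w$ and $v=v_w$. We have $z\ge a_ws_r$ and $(1+\lambda)^2zv\le(z+v)(z+\lambda^2v)$. Therefore
$$\frac{a_w^2}{z}-\frac{a_w^2}{z+v}=\frac{a_w^2}{z^2}\,\frac{zv}{z+v}\le\frac1{(1+\lambda)^2}\left(\frac{a_w^2}{z}+\frac{\lambda^2v}{s_r^2}\right).$$
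Summing over $w\notin\F_{r+1}$ and using \eqref{fixed} with $j=r$, we get $f(\z^r)-f(\x^*)\le f(\z^r)/(1+\lambda)^2$.

{\em Sharpness:} Let $t_{r+1}=1$ and $t_{r+2}=1+1/\lambda$. For $j=r,\ldots,1$ let $t_j/t_{j+1}$ be a minimizer in \eqref{lam}. Then $\sum_{j=1}^r1/(t_j(t_{j+1}-t_j))=\lambda^2$. Take $r+1$ strata with $a_j=1/(t_{j+1}-t_j)$ and $m_j=a_jt_j$. For $0<\varepsilon<1/r$ put $b_j=m_j+\varepsilon$ for $j\le r$, $b_{r+1}=m_{r+1}+2$, and $n=m(\W)+1$.

Suppose that $\F_j=\{1,\ldots,j-1\}$ with $j\le r$. Then $s_j=t_j+(1-(j-1)\varepsilon)/a_j\le t_{j+1}$. Stratum $j$ exceeds its upper bound and the strata $i>j$ stay at their lower bounds, so $R_j=\{j\}$. Thus $\z^r$ and $\x^*$ equal $b_j$ for $j\le r$, and their last entries are $m_{r+1}$ and $m_{r+1}+1-r\varepsilon$, respectively. As $\varepsilon\to0$,
$$f(\z^r)\to\sum_{j=1}^{r+1}\tfrac{a_j}{t_j}=\lambda^2+\lambda,\qquad f(\z^r)-f(\x^*)\to\tfrac1{t_{r+1}t_{r+2}}=\tfrac{\lambda}{1+\lambda}.$$
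The second limit divided by the first is $(1+\lambda)^{-2}$.

{\em Asymptotics:} We have $\frac1{t(1-t)}=\frac2{1-t^2}+\frac1{t(1+t)}$. The minimum of $\lambda_{j-1}^2/t^2+2/(1-t^2)$ is $(\lambda_{j-1}+\sqrt2)^2$, attained at $t^2=\lambda_{j-1}/(\lambda_{j-1}+\sqrt2)$. For $j\ge2$ we have $\lambda_{j-1}\ge\lambda_1=2$, so $t(1+t)\ge1$ at this point. Hence
$$0\le\lambda_j^2-(\lambda_{j-1}+\sqrt2)^2\le1,\qquad j\ge2 .$$
It follows that $\lambda_j-\lambda_{j-1}\to\sqrt2$, and so $\lambda_r(\lambda_r+2)\sim2r^2$.
\end{proof}

\section{Numerical comparison}
Table \ref{tab2} lists the four worst-case constants. To guarantee that the sample exceeds $n$ by at most one percent, {\em LRNA} needs six iterations and {\em RNABOX} needs one hundred.

\begin{table}[ht]\footnotesize\centering
\begin{tabular}{|r|c|c|c|c|}
\hline
& {\em rNa} & {\em LRNA} & {\em RNABOX} & twin {\em RNABOX}\\
$r$ & $(f(\z^r)-f(\x^*))/(d^2/n)$ & $h_r/n$ & $h_r/n$ & $f(\z^r)/f(\x^*)-1$\\
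\hline
1 & 0.2500 & 1.0000 & 1.0000 & 0.1250\\
2 & 0.0625 & 0.2500 & 0.5000 & 0.0515\\
3 & 0.0225 & 0.0902 & 0.3333 & 0.0286\\
4 & 0.0093 & 0.0370 & 0.2500 & 0.0183\\
5 & 0.0041 & 0.0162 & 0.2000 & 0.0128\\
6 & 0.0018 & 0.0074 & 0.1667 & 0.0094\\
\hline
\end{tabular}
\caption{\label{tab2}\footnotesize Suprema over all instances after $r$ iterations, rounded to four decimal places.}
\end{table}

For stratified SRSWOR the guarantee for {\em rNa} can be stated in terms of the variance under proportional allocation. By the Cauchy-Schwarz inequality,
$$D^2_{\rm prop}=\left(\tfrac Nn-1\right)\sum_{w\in\W}N_wS_w^2\ge\left(1-\tfrac nN\right)\tfrac{d^2}{n}.$$
Hence Theorem \ref{main} gives
$$\frac{D^2(\z^r)-D^2(\x^*)}{D^2_{\rm prop}}\le\frac{\kappa_r}{4(1-n/N)} .$$
For example, if $n/N\le1/2$, then all iterations after the fifth together gain less than one percent of $D^2_{\rm prop}$, whatever the population.

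\section{Final remarks and conclusions}
We found the exact worst-case price of stopping {\em rNa}, {\em LRNA}, {\em RNABOX} and its twin version after any given number of iterations. It decays geometrically under one-sided bounds and polynomially under two-sided bounds. For $r\ge3$ we have no closed form for $\rho_r$, but \eqref{gp} reduces its evaluation to a geometric program in $r+2$ variables.

The scale $d^2/n$ in Theorem \ref{main} cannot be replaced by the corrected optimal variance $D^2(\x^*)$, with any finite constant. Indeed, in Lemma \ref{family} we have $D^2(\x^*)\to0$ as $b_{r+1}\downarrow p_{r+1}$, while the excess variance does not change.

Theorem \ref{main} also separates {\em rNa} from the algorithm of Stenger and Gabler (2005) and from its modification {\em coma} in Weso\l owski et al. (2022). Both fix one stratum per iteration. Split the first stratum of a nearly extremal instance for $r=1$ into many equal parts. Any given number of their iterations then changes $s$ by arbitrarily little, so their worst-case constant stays at $1/4$.

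Finally, $\kappa_r$ is the exact worst-case constant of Newton's method for convex equations. Let $\psi$ be convex and $L$-Lipschitz on $\mathbb R$, with $\psi(u^*)=0<\psi(u_1)$ and $u_1>u^*$. Let $u_{j+1}=u_j-\psi(u_j)/p_{j+1}$, where $p_{j+1}$ is a subgradient at $u_j$, until a zero is reached. Then \eqref{step} is the subgradient inequality at $u_j$ evaluated at $u_{j-1}$. Lemma \ref{chain} gives $\psi(u_r)\le\kappa_rL(u_1-u^*)$. The functions $\psi(u)=\sum_w\max\{m_w,a_wu\}-n$, for the instances in the proof of Theorem \ref{lrna}, show that the constant cannot be improved.

\vspace{5mm}\noindent{\small
{\bf References}
\begin{enumerate}
\item Bitran, G.R., and Hax, A.C. (1981), ``Disaggregation and resource allocation using convex knapsack problems with bounded variables,'' {\em Management Science}, 27(4), 431-441.
\item Cominetti, R., Mascarenhas, W.F., and Silva, P.J.S. (2014), ``A Newton's method for the continuous quadratic knapsack problem,'' {\em Mathematical Programming Computation}, 6, 151-169.
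\item Condat, L. (2016), ``Fast projection onto the simplex and the $\ell_1$ ball,'' {\em Mathematical Programming}, 158, 575-585.
\item Dadush, D., Koh, Z.K., Natura, B., and V\'egh, L.A. (2020), ``An accelerated Newton-Dinkelbach method and its application to two variables per inequality systems,'' {\em arXiv}, 2004.08634.
\item Liu, Y.-J., Xie, P., and Yang, C. (2026), ``Dynamic-threshold algorithms for the continuous quadratic knapsack problem: reset mechanisms and complexity,'' {\em arXiv}, 2608.00740.
\item Michelot, C. (1986), ``A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$,'' {\em Journal of Optimization Theory and Applications}, 50, 195-200.
\item Neyman, J. (1934), ``On the two different aspects of the representative method,'' {\em Journal of the Royal Statistical Society}, 97, 558-625.
\item Radzik, T. (1998), ``Fractional combinatorial optimization,'' in {\em Handbook of Combinatorial Optimization}, Vol. 1, Kluwer, 429-478.
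\item S\"arndal, C.-E., Swensson, B., and Wretman, J. (1992), {\em Model Assisted Survey Sampling}, New York: Springer.
\item Stenger, H., and Gabler, S. (2005), ``Combining random sampling and census strategies - Justification of inclusion probabilities equal to 1,'' {\em Metrika}, 61, 137-156.
\item Tabachnikov, S. (2010), ``Variations on R. Schwartz's inequality for the Schwarzian derivative,'' {\em arXiv}, 1006.1339.
\item Tchuprov, A. (1923), ``On the mathematical expectation of the moments of frequency distributions in the case of correlated observations,'' {\em Metron}, 2, 461-493.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2022), ``Optimality of the recursive Neyman allocation,'' {\em Journal of Survey Statistics and Methodology}, 10(5); {\em arXiv}, 2105.14486.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2024), ``Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata,'' {\em Survey Methodology}, 50(2); {\em arXiv}, 2304.07034.
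\item W\'ojciak, W. (2023), ``Another solution for some optimum allocation problem,'' {\em Statistics in Transition new series}, 24(5); {\em arXiv}, 2204.04035.
\end{enumerate}}

\appendix
\section{Appendix: The trigonometric inequality}
Inequality \eqref{poly} has a geometric meaning. Regard $t_1,\ldots,t_r$ as the gaps between $r+1$ points of a line, add the point at infinity, and project stereographically onto a circle. The inequality then says that, among inscribed $(r+2)$-gons, the regular one minimizes the product of the chords joining vertices two apart divided by the product of the sides. It is a multiplicative counterpart of Theorem 1 in Tabachnikov (2010), a discrete version of R. Schwartz's inequality for the Schwarzian derivative. The proof below does not use that theorem.

\begin{proof}[Proof of Lemma \ref{trig}]
Put $\theta=\pi/(r+2)$, $\gamma=2\cos\theta$ and $\sigma_j=\sin j\theta$. Then $e_j=1/(\sigma_j\sigma_{j+1})$, $\sigma_0=\sigma_{r+2}=0$, and
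\begin{equation}\label{sines}
\sigma_j+\sigma_{j+2}=\gamma\sigma_{j+1},\qquad\sigma_{j-1}\sigma_{j+1}+\sigma_1^2=\sigma_j^2 .
\end{equation}
The first identity and the relation $\sigma_1e_j=\cot j\theta-\cot(j+1)\theta$ give
$$e_j+e_{j+1}=\frac{\gamma}{\sigma_j\sigma_{j+2}},\qquad e_1+\ldots+e_r=\frac{\gamma}{\sigma_1^2}.$$
Let
$$H(t_1,\ldots,t_r)=\frac{(t_1+\ldots+t_r)\prod_{j=1}^{r-1}(t_j+t_{j+1})}{t_1\cdots t_r}.$$
This function is homogeneous of degree zero. Since $\sigma_r=\sigma_2=\gamma\sigma_1$,
$$H(e_1,\ldots,e_r)=\frac{\gamma^r}{\sigma_1^2}\,\frac{\prod_{j=1}^r\sigma_j\sigma_{j+1}}{\prod_{j=1}^{r-1}\sigma_j\sigma_{j+2}}=\frac{\gamma^r\sigma_r\sigma_2}{\sigma_1^2}=\gamma^{r+2}=\frac1{\kappa_r}.$$
It remains to show that this is the minimum of $H$.

Write $t_j=e_jy_j$. For a set $I$ of indices, the weighted inequality between the arithmetic and geometric means gives
$$\sum_{j\in I}t_j\ge e(I)\prod_{j\in I}y_j^{\,e_j/e(I)} .$$
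Apply it to each sum in the numerator of $H$. The total exponent of $y_j$ obtained in this way is
$$\frac{\sigma_{j+2}}{\gamma\sigma_{j+1}}+\frac{\sigma_{j-1}}{\gamma\sigma_j}+\frac{\sigma_1^2}{\gamma\sigma_j\sigma_{j+1}} .$$
The three terms come from $t_j+t_{j+1}$, from $t_{j-1}+t_j$ and from $t_1+\ldots+t_r$. The first vanishes for $j=r$ and the second for $j=1$, where the corresponding factors are absent. By \eqref{sines}, the exponent equals
$$\frac{\sigma_j\sigma_{j+2}+\sigma_j^2}{\gamma\sigma_j\sigma_{j+1}}=1 .$$
So all the $y_j$ cancel against the denominator, and $H(t_1,\ldots,t_r)\ge H(e_1,\ldots,e_r)$.
\end{proof}

\end{document}
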